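# Necessary and Sufficient Conditions for Exact Coverage in Robust Optimization: A Thinning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $f$-divergence balls give asymptotically exact confidence bounds for the optimal value of a stochastic program. Duchi, Glynn, and Namkoong proved exactness for Lipschitz losses on a compact subset of $\mathbb R^d$ with a unique minimizer. We assume only that the loss at some minimizer has finite, positive variance, and show that both bounds are exact if and only if the sample average approximation of the optimal value is asymptotically median unbiased. In finite samples, coverage error and median bias bound each other up to a Berry–Esseen term, with constants that do not depend on the problem. This gives $n^{-1/2}$ error rates where uniform convergence fails, and sharp dimension dependence for nonsmooth losses. For Lipschitz problems with several minimizers, we show that the two-sided interval is never asymptotically conservative, and is exact precisely when there are at most two standardized optimal losses.

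## 1 Introduction

This paper concerns inference on the optimal value of the stochastic program
$$
\underset{x\in\mathcal X}{\text{minimize}}\quad \mathbb E_{P_0}[\ell(x;\xi)], \tag{1}
$$
where $\mathcal X$ is an arbitrary set and $\ell:\mathcal X\times\Xi\to\mathbb R$ is a loss. We observe an i.i.d. sample $\xi_1,\dots,\xi_n$ from $P_0$, with empirical distribution $\widehat P_n$. Write
$$
T(P)=\inf_{x\in\mathcal X}\mathbb E_P[\ell(x;\xi)],\qquad \theta=T(P_0).
$$
The sample average approximation (SAA) estimates $\theta$ by $T(\widehat P_n)$.

Robust optimization supplies an interval around this estimate. Let $D_f(P\|Q)=\int f(dP/dQ)\,dQ$, fix $\rho>0$, and let $\mathcal P_n=\{P\ll\widehat P_n: D_f(P\|\widehat P_n)\le\rho/n\}$. The generalized empirical likelihood bounds are
$$
l_n=\inf_{x\in\mathcal X}\inf_{P\in\mathcal P_n}\mathbb E_P[\ell(x;\xi)],\qquad
u_n=\inf_{x\in\mathcal X}\sup_{P\in\mathcal P_n}\mathbb E_P[\ell(x;\xi)]. \tag{2}
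$$
Put $z=\sqrt\rho$ and $1-\alpha=2\Phi(z)-1=\mathbb P(\chi_1^2\le\rho)$. Duchi, Glynn, and Namkoong [7, Theorem 3] proved that the coverage tends to $1-\alpha$ when $\mathcal X\subset\mathbb R^d$ is compact, the loss is Lipschitz in $x$ with suitable second moments, and the minimizer is unique. Their argument combines a uniform central limit theorem with Hadamard differentiability. It gives no rate, and it leaves open which hypotheses are needed.

Our contributions are as follows.

(i) We give a necessary and sufficient condition for exactness. Both bounds (2) are exact if and only if $\mathbb P(T(\widehat P_n)\le\theta)\to1/2$ (Theorem 1). No compactness, continuity, convexity, entropy, envelope, or uniqueness condition is imposed.

(ii) We prove a finite-sample version in both directions (Theorem 2). The coverage error is at most a constant times the median bias of SAA at comparable sample sizes, plus a Berry–Esseen term, and conversely. The constants depend only on $f$ and $\rho$.

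(iii) We classify two-sided exactness in the setting of [7] without uniqueness (Theorem 3). The limiting coverage never exceeds $1-\alpha$, and it equals $1-\alpha$ exactly when the minimizers have at most two distinct standardized losses.

(iv) We derive explicit rates. Strongly convex Lipschitz problems in a Hilbert space have coverage error $O(n^{-1/2})$. Lipschitz problems in $\mathbb R^d$ with growth of order $k$ have error $O((d^k/n)^{1/(2k-2)})$, and this is sharp.

### Background and prior work

Empirical likelihood is due to Owen [17]. Ben-Tal et al. [1] and Lam and Zhou [13] used divergence balls to obtain conservative bounds in stochastic programming. Bertail [3] and Duchi et al. [7] treat Hadamard differentiable functionals. The finite-sample bounds of [8, 10] use complexity or convexity and tail conditions, and guarantee at least the nominal coverage rather than closeness to it.

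Two later papers are closest to ours. He and Lam [11] obtain two-sided coverage error $O(n^{-1})$, and a Bartlett correction, for functionals with a third-order von Mises expansion. For problem (1) they assume a unique interior minimizer, four derivatives of the loss, and a valid Edgeworth expansion. Under those conditions their two-sided rate is better than ours. Namkoong [16] finds the limit of the profile divergence for directionally differentiable functions of a mean of fixed dimension, and recalibrates the radius by a bootstrap in the manner of Fang and Santos [9]. Smoothing [22] is another way to handle ties. These works give sufficient conditions for a procedure to be valid. We characterize the problems, in any dimension, for which the $\chi_1^2$ calibration is correct.

Kuchibhotla, Balakrishnan, and Wasserman [12] showed that *some* valid confidence procedure exists if and only if *some* asymptotically median unbiased estimator exists. Our equivalence instead links two given procedures and concerns exact coverage. Technically, we adapt the concentration inequality form of Stein's method [4, 5]. Our thinning lemma is related to Montgomery-Smith's lower bounds for tails of Rademacher sums [15].

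**Notation.** We write $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $y_A=(y_i)_{i\in A}$. Binary vectors are identified with their supports. Positive constants $c,C$ may change between lines. They depend only on $(f,\rho)$ or, within a lemma, on that lemma's fixed parameters. We assume that the expectations in (1) are well defined and that infima and suprema of the data are measurable. Section 5 uses outer probability $\mathbb P^*$.

### Outline

Section 2 relates divergence balls to random subsamples. Section 3 states the main results, Section 4 gives examples, and Section 5 treats general functionals. The proofs are in the appendices.

## 2 Divergence Balls and Random Thinning

We impose the following condition throughout, as in [7].

**Assumption A.** The function $f:\mathbb R_+\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and three times differentiable near $1$, with $f(1)=f'(1)=0$ and $f''(1)=2$.

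The ball $\mathcal P_n$ consists of the distributions that put mass $w_i/n$ on $\xi_i$, where $w$ ranges over the compact convex set
$$
\mathcal W_n=\Big\{w\in\mathbb R^n_+:\ \sum_i w_i=n,\ \sum_i f(w_i)\le\rho\Big\}.
$$
Our first lemma is a quantitative form of the variance expansion in [7]. For $y\ne0$, let $\kappa(y)=\|y\|_4^2/\|y\|_2^2$.

**Lemma 1.** *There are $R,C_0,\kappa_0>0$, depending only on $(f,\rho)$, such that $\|w-\mathbf 1\|_2\le R$ for all $m$ and all $w\in\mathcal W_m$, and the following hold for $y\in\mathbb R^m$ with $\kappa=\kappa(y)\le\kappa_0$.*

*(a) If $|t|\,\|y\|_2\le z-C_0\kappa$, then $\mathbf 1+ty$ is a positive multiple of a point of $\mathcal W_m$.*

*(b) We have*
$$
z-C\kappa-\frac{z\,(y\cdot\mathbf 1)^2}{m\|y\|_2^2}\ \le\ \max_{w\in\mathcal W_m}\frac{y\cdot(w-\mathbf 1)}{\|y\|_2}\ \le\ z+C\kappa .
$$

The next lemma takes the place of empirical process theory. If a convex set misses a point of the ball, then it also misses a random subsample with substantial probability. This remains true when one linear statistic of the subsample is confined to a short window.

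**Lemma 2 (Thinning).** *Fix $p\in(0,1/4]$ and $R>0$. There are $c>0$, $K\ge1$ and $\varepsilon_0\in(0,1/3]$ with the following property. Let $\mathcal C\subset\mathbb R^n$ be convex, and let $w\in[0,1/p]^n\setminus\mathcal C$ satisfy $\|w-\mathbf 1\|_2\le R$. Let $1/2\le\|y\|_2\le2$ and $K\|y\|_4^2\le\varepsilon\le\varepsilon_0$. If $B$ has i.i.d. Bernoulli$(p)$ entries, then*
$$
\mathbb P\big(B/p\notin\mathcal C,\ \ |y\cdot(B/p-w)|\le\varepsilon\big)\ge c\varepsilon .
$$

Both lemmas are proved in Appendix A.

## 3 Exact Coverage in Stochastic Optimization

### 3.1 A Necessary and Sufficient Condition

**Assumption B.** Problem (1) has a minimizer $x^\star$ for which $\sigma^2=\operatorname{Var}\ell(x^\star;\xi)$ is finite and positive.

Define the two coverage errors and the median bias of SAA by
$$
e_n^l=|\mathbb P(l_n\le\theta)-\Phi(z)|,\qquad e_n^u=|\mathbb P(\theta\le u_n)-\Phi(z)|,\qquad
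\mu_n=\big|\mathbb P(T(\widehat P_n)\le\theta)-\tfrac12\big|.
$$
Since $l_n\le u_n$, the coverage of $[l_n,u_n]$ is within $e_n^l+e_n^u$ of $1-\alpha$.

**Theorem 1.** *Under Assumption B, the following are equivalent.*

*(a) $\mu_n\to0$.*

*(b) $e_n^l+e_n^u\to0$ for every $f$ satisfying Assumption A and every $\rho>0$.*

*(c) $e_n^l\to0$ for one such pair $(f,\rho)$.*

In particular, the bounds are exact whenever $\sqrt n(T(\widehat P_n)-\theta)$ has a nondegenerate centered normal limit, however that limit is established. Shapiro [20] proves such a limit under the hypotheses of [7, Theorem 3] with $\sigma>0$, so that case is included.

The upper endpoint cannot replace the lower one in (c). For $\xi\sim N(0,1)$ and the two losses $\xi$ and $0$, we have $e_n^u\to0$ but $\mu_n=1/2$.

### 3.2 Finite-Sample Coverage Error

Let $Y=(\ell(x^\star;\xi)-\theta)/\sigma$ and
$$
\tau_n=\big(\mathbb E[Y^2\min\{Y^2/n,1\}]\big)^{1/2}.
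$$
Then $\tau_n\to0$ by dominated convergence, and $\tau_n\le\sqrt{\mathbb E[Y^4]/n}$. Theorem 1 therefore follows from the next result, which we prove in Appendix B.

**Theorem 2.** *There are $c\in(0,1)$ and $C<\infty$, depending only on $(f,\rho)$, such that for every problem satisfying Assumption B and every $n$,*
$$
e_n^l+e_n^u\le C\Big(\max_{cn\le m\le n}\mu_m+\tau_n\Big), \tag{3}
$$
$$
\mu_n\le C\Big(\max_{cn\le m\le n}e_m^l+\tau_n\Big). \tag{4}
$$
*If $T$ is finite on $\mathcal P_n$, the right side of (3) also bounds $|\mathbb P(\theta\in\{T(P):P\in\mathcal P_n\})-(1-\alpha)|$.*

Thus, if $\mathbb E[Y^4]<\infty$ and $0<\gamma\le1/2$, the error $e_n^l+e_n^u$ is $O(n^{-\gamma})$ if and only if $\mu_n$ is. Because the constants do not depend on the problem, the problem may also vary with $n$.

It is often easier to bound the mean bias, $\mathrm{bias}_m=\theta-\mathbb E\,T(\widehat P_m)\ge0$.

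**Corollary 1.** *Under Assumption B,*
$$
e_n^l+e_n^u\le C\Big(\frac{\sqrt n}{\sigma}\,\mathrm{bias}_{\lceil cn\rceil}+\tau_n\Big).
$$

### 3.3 Two-Sided Coverage with Several Minimizers

When the conditions of Theorem 1 fail, the errors of the two endpoints might still cancel. In the setting of [7] we can say exactly when they do. Let $S^\star$ be the solution set of (1), and let $\sigma^2(x)=\operatorname{Var}\ell(x;\xi)$.

**Theorem 3.** *Let $\mathcal X\subset\mathbb R^d$ be compact and let $\ell(\cdot;\xi)$ be $M(\xi)$-Lipschitz, with $\mathbb E[M(\xi)^2+\ell(x_0;\xi)^2]<\infty$ for some $x_0\in\mathcal X$. Suppose $\sigma(x)>0$ on $S^\star$, and put*
$$
\mathcal A=\{(\ell(x;\cdot)-\theta)/\sigma(x):x\in S^\star\}\subset L^2(P_0).
$$
*For each $\rho>0$,*
$$
\lim_{n\to\infty}\mathbb P(\theta\in[l_n,u_n])\le1-\alpha,
$$
*with equality if and only if $|\mathcal A|\le2$. The conditions of Theorem 1 hold if and only if $|\mathcal A|=1$.*

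The theorem concerns the interval (2). When the infimum and supremum in $u_n$ cannot be exchanged, the set $\{T(P):P\in\mathcal P_n\}$ studied in [16] is smaller and can undercover with two minimizers.

The proof, in Appendix C, rests on a Gaussian inequality.

**Lemma 3.** *Let $G_0,\dots,G_k$, $k\ge1$, be jointly Gaussian standard normal variables with correlations $r_{ij}<1$ for $i\ne j$. For $z>0$,*
$$
\mathbb P\Big(\big|\max_{0\le i\le k}G_i\big|\le z\Big)\le\mathbb P\Big(\big|\max_{1\le i\le k}G_i\big|\le z\Big).
$$
*Equality holds if $k=1$. The inequality is strict if $k=2$ and $r_{12}\le\min\{r_{01},r_{02}\}$.*

The equality for two variables is classical [18]; see [2] for a related fact in selective inference. We are not aware of an earlier statement of the inequality.

## 4 Examples

We begin with problems for which a uniform central limit theorem need not hold.

**Example 1 (Strong convexity).** Let $\mathcal X$ be a closed, bounded, convex subset of a Hilbert space, and let each $\ell(\cdot;\xi)$ be $M$-Lipschitz and $\lambda$-strongly convex. Shalev-Shwartz et al. [19] show by stability that the expected population risk of the SAA solution exceeds its expected empirical risk by at most $4M^2/(\lambda m)$. They also show that the uniform law of large numbers can fail in this class. Their bound gives $\mathrm{bias}_m\le4M^2/(\lambda m)$. Under Assumption B, Corollary 1 then yields
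$$
e_n^l+e_n^u\le\frac C{\sqrt n}\Big(\frac{M^2}{\lambda\sigma}+\sqrt{\mathbb E[Y^4]}\Big).
$$

The next result allows nonconvex, nonsmooth losses and arbitrary constraints.

**Proposition 1.** *Let Assumption B hold, with $\mathcal X\subset\mathbb R^d$. Suppose that, in some norm, $\ell(\cdot;\xi)$ is $M(\xi)$-Lipschitz with $\mathbb E[M(\xi)^4]\le\bar M^4$, and that $\mathbb E[\ell(x;\xi)]-\theta\ge\lambda\|x-x^\star\|^k$ on $\mathcal X$ for some $\lambda>0$ and $k\ge2$. Then*
$$
e_n^l+e_n^u\le\frac C\sigma\Big(\frac{\bar M^k}{\lambda}\Big)^{\frac1{k-1}}\Big(\frac{d^k}n\Big)^{\frac1{2k-2}}+C\tau_n .
$$
*Conversely, for every $d$ and $k\ge2$ there is such a problem, convex and with $\bar M=2$, $\lambda=1/k$, $\sigma=1$ and Gaussian $Y$, for which*
$$
\max_{cn\le m\le n}e_m^l\ge c\min\Big\{1,\Big(\frac{d^k}n\Big)^{\frac1{2k-2}}\Big\}-\frac C{\sqrt n}\qquad\text{for all }n\ge d.
$$

Under quadratic growth the worst-case error is therefore of order $d/\sqrt n$, and the threshold for exactness is $d=o(\sqrt n)$. The proof is in Appendix D.

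## 5 General Functionals

Thinning applies beyond optimal values. A convex set that is likely to contain empirical distributions is also likely to contain the whole ball.

**Theorem 4.** *There are $c\in(0,1)$, $C$ and $n_0$, depending only on $(f,\rho)$, such that for $n\ge n_0$ and every convex set $\mathcal K$ of distributions,*
$$
\mathbb P^*(\mathcal P_n\not\subset\mathcal K)\le C\max_{cn\le m\le n}\mathbb P^*(\widehat P_m\notin\mathcal K).
$$

Let $\mathsf T$ be a real functional, and let $\phi(\xi)$ have mean zero and finite, positive variance. Put $\mathrm{Rem}(P)=\mathsf T(P)-\mathsf T(P_0)-\mathbb E_P[\phi]$.

**Corollary 2.** *Suppose that for all $\epsilon,c\in(0,1)$ there are convex sets $\mathcal K_n$ with*
$$
\limsup_n\sqrt n\sup_{P\in\mathcal K_n}|\mathrm{Rem}(P)|\le\epsilon,\qquad
\limsup_n\max_{cn\le m\le n}\mathbb P^*(\widehat P_m\notin\mathcal K_n)\le\epsilon .
$$
*Then $\inf_{\mathcal P_n}\mathsf T$ and $\sup_{\mathcal P_n}\mathsf T$ are lower and upper confidence bounds for $\mathsf T(P_0)$, each with limiting coverage $\Phi(z)$.*

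Both results are proved in Appendix D.

**Example 2 (Hadamard differentiability).** Suppose the empirical process on a class $\mathcal H$ converges to a tight limit $G$ in $\ell^\infty(\mathcal H)$. Let $\mathsf T$ be Hadamard differentiable at $P_0$ tangentially to a closed subspace carrying $G$. Assume its derivative is continuous on the whole space and maps $P-P_0$ to $\mathbb E_P[\phi]$.

Choose a compact convex set $K\ni0$ in that subspace with $\mathbb P(G\in K)\ge1-\epsilon$. Let $K^\eta$ be its open $\eta$-neighborhood, and take $\mathcal K_n=\{P:\sqrt{cn}\,(P-P_0)\in K^\eta\}$. Differentiability and compactness give the first condition for small $\eta$. The portmanteau theorem gives the second, since $K^\eta$ is convex and contains $0$. This gives the calibration of [7, Theorem 10] without a square-integrable envelope.

## 6 Conclusion

For i.i.d. data, the median bias of SAA determines whether the robust bounds (2) are exact and, down to order $\tau_n$, how fast their coverage converges. The only properties of $T$ that Theorem 2 exploits are concavity and the supporting linear functional given by $x^\star$.

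Several questions remain. We have not computed the constants. Our argument uses independence, so it does not cover the Markov chains treated in [7]. It would also be useful to know when the two one-sided errors cancel to second order for nonsmooth losses, as they do for smooth ones [11].

## Appendix A. Proofs for Section 2

We repeatedly use $\|y\|_\infty^2\le\|y\|_4^2$ and $\|y\|_3^3\le\|y\|_2\|y\|_4^2$.

### A.1 Proof of Lemma 1

There is $a_0\in(0,1)$ such that $|f(1+a)-a^2|\le C|a|^3$ and $f(1+a)\ge a^2/2$ for $|a|\le a_0$. By convexity, $f(1+a)\ge a_0|a|/2$ for $|a|\ge a_0$. Hence $f\ge0$, and
$$
f(1+a)\le\rho\quad\Longrightarrow\quad f(1+a)\ge\max\{c_1a^2,\ a^2-C|a|^3\}
$$
for some $c_1>0$. So we may take $R=\sqrt{\rho/c_1}$.

Now normalize $\|y\|_2=1$, and let $\bar y$ be the mean of the entries. Cauchy–Schwarz gives $|\bar y|\le m^{-1/2}\le\kappa$.

For (a), write $(\mathbf 1+ty)/(1+t\bar y)=\mathbf 1+a$, where $a=t(y-\bar y\mathbf 1)/(1+t\bar y)$. If $|t|\le z$ and $\kappa_0$ is small, then $\|a\|_\infty\le a_0$, $\|a\|_2^2\le t^2+C\kappa$ and $\|a\|_3^3\le C\kappa$. Therefore $\sum_if(1+a_i)\le z|t|+C\kappa$. This is at most $\rho$ when $|t|\le z-C_0\kappa$ and $C_0$ is large.

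Take $t=z-C_0\kappa$, which is nonnegative for small $\kappa_0$. Then $y\cdot a=t(1-m\bar y^2)/(1+t\bar y)$, which gives the lower bound in (b).

For the upper bound, let $\mathbf 1+a\in\mathcal W_m$. We claim that
$$
y_ia_i-\frac{f(1+a_i)}{2z}\le\frac{zy_i^2}2+C|y_i|^3 .
$$
If $|a_i|>2z|y_i|/c_1$, the left side is negative. Otherwise it is at most $y_ia_i-a_i^2/(2z)+C|y_i|^3$, and the claim follows. Summing gives $y\cdot a\le z+C\kappa$. ∎

### A.2 A Local Lower Bound

Let $X_i$ be independent with $|X_i|\le b$ and $\operatorname{Var}X_i\ge1/b$, and let $1/4\le\|y\|_2\le2$. Constants in this subsection depend only on $b$. By the Berry–Esseen theorem, every interval $J$ satisfies
$$
\mathbb P(y\cdot X\in J)\le C(|J|+\|y\|_4^2). \tag{5}
$$
If $\|y\|_2^2\ge3/16$ and $\|y\|_\infty\le1/4$, we can greedily split the indices into sets $A_1,A_2$ with $\|y_{A_j}\|_2\ge1/4$. Suppose the event $E_j$ depends only on $X_{A_j}$. Conditioning on $X_{A_j}$ and applying (5) to the other block gives
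$$
\mathbb P\big(\{y\cdot X\in J\}\cap(E_1\cup E_2)\big)\le C\big(\mathbb P(E_1)+\mathbb P(E_2)\big)(|J|+\|y\|_4^2). \tag{6}
$$

**Lemma 4.** *Suppose also that $\mathbb EX_i=0$, and that $Z=y\cdot X$ and $V=r\cdot X$ are uncorrelated. There are $c,h_0>0$ and $K\ge1$, depending only on $b$, such that if $K\|y\|_4^2\le h\le h_0$ and $|s|\le h_0$, then*
$$
\pi:=\mathbb P(|Z-s|\le2h,\ V\le0)\ge ch .
$$

*Proof.* Write $\kappa=\|y\|_4^2$. If $r=0$, let $\psi\equiv1$. Otherwise normalize $\|r\|_2=1$. Then $\mathbb EV=0$, $\mathbb EV^2\ge c$ and $\mathbb EV^4\le C$, so $\mathbb E\max\{-V,0\}=\mathbb E|V|/2\ge c$. The Paley–Zygmund inequality gives $\mathbb P(V\le-c_1)\ge c_1$ for some $c_1>0$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-c_1]$ and to $0$ on $[0,\infty)$. In both cases,
$$
\psi(V)\le1\{V\le0\},\qquad\mathbb P(\psi(V)=1)\ge c,\qquad|\psi'|+|\psi''|\le C.
$$

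Let $\varphi(t)=\max\{-h,\min\{h,t-s\}\}$, so that $t\varphi(t)\ge h|t-s|-h^2-h|s|$. By (5), for any $\eta>0$,
$$
\mathbb E[|Z-s|\psi(V)]\ge\eta\,(c-C(\eta+\kappa)).
$$
Choosing $\eta$ and then $h_0$ small gives
$$
\mathbb E[Z\varphi(Z)\psi(V)]\ge ch. \tag{7}
$$

Put $Z_i=Z-y_iX_i$ and $V_i=V-r_iX_i$. Since $\mathbb E[X_i\varphi(Z_i)\psi(V_i)]=0$, the left side of (7) equals $\Sigma_1+\Sigma_2$, where
$$
\Sigma_1=\sum_iy_i\mathbb E\big[X_i(\varphi(Z)-\varphi(Z_i))\psi(V)\big],\qquad
\Sigma_2=\sum_iy_i\mathbb E\big[X_i\varphi(Z_i)(\psi(V)-\psi(V_i))\big].
$$

Consider $\Sigma_1$. If $\varphi(Z)\ne\varphi(Z_i)$, then $|Z-s|\le h+b|y_i|$. A term with $b|y_i|\le h$ is therefore at most $b^2y_i^2\pi$. By (5) and $\kappa\le h$, a term with $b|y_i|>h$ is at most
$$
2hb|y_i|\,\mathbb P(|Z-s|\le2b|y_i|)\le Chy_i^2\le Cy_i^4/h .
$$
Thus $\Sigma_1\le C\pi+C\kappa^2/h\le C\pi+C\kappa$.

By Taylor's theorem and independence, the $i$th term of $\Sigma_2$ is
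$$
y_ir_i\operatorname{Var}(X_i)\,\mathbb E[\varphi(Z_i)\psi'(V_i)]+O(h|y_i|r_i^2).
$$
Replacing $(Z_i,V_i)$ by $(Z,V)$ changes this expectation by $O(|y_i|+h|r_i|)$. The resulting main terms sum to $\operatorname{Cov}(Z,V)\,\mathbb E[\varphi(Z)\psi'(V)]=0$. Hence
$$
|\Sigma_2|\le C\sum_i\big(y_i^2|r_i|+h|y_i|r_i^2\big)\le C(\kappa+h\sqrt\kappa).
$$
With (7), we obtain $ch\le C\pi+Ch(1/K+\sqrt{h_0})$. Take $K$ large and $h_0$ small. ∎

### A.3 Proof of Lemma 2

The convex hull of the finite set $\mathcal C\cap\{0,1/p\}^n$ is compact and does not contain $w$. So there is $v$ with $v\cdot(w'-w)>0$ for every $w'$ in that set. With $X=B/p-w$, it suffices to bound below the probability of
$$
E=\{v\cdot X\le0,\ |y\cdot X|\le\varepsilon\}.
$$

*Tilting.* Let $S=\{i:|w_i-1|>1/2\}$, so that $|S|\le4R^2$. Since $\|y\|_\infty^2\le\varepsilon_0$, for small $\varepsilon_0$ we have $\|y_{S^c}\|_2^2\ge3/16$ and $\|y\|_\infty\le1/4$.

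Define a product law $\mathbb Q$ for $B$ as follows. For $i\notin S$, let $B_i$ be Bernoulli$(pw_i)$. Then $X_i$ is centered, bounded by $1/p$, and has variance $w_i(1-pw_i)/p\ge1$. Choose $\beta\in\mathbb R$ so that, with $r=v-\beta y$, the sums
$$
Z=\sum_{i\notin S}y_iX_i,\qquad V=\sum_{i\notin S}r_iX_i
$$
are uncorrelated under $\mathbb Q$. For $i\in S$, set $B_i=0$ if $r_i\ge0$ and $B_i=1$ otherwise. Then $r_iX_i\le0$ on $S$, so $\mathbb Q$-almost surely
$$
v\cdot X\le\beta\,y\cdot X+V,\qquad y\cdot X=Z+s_0,
$$
where $s_0=\sum_{i\in S}y_iX_i$ is deterministic and $|s_0|\le C\sqrt{\varepsilon_0}$.

For $K$ large and $\varepsilon_0$ small, Lemma 4 applies with $h=\varepsilon/4$ and $s=-s_0-\operatorname{sign}(\beta)\varepsilon/2$. On its event, $|y\cdot X|\le\varepsilon$, $\beta\,y\cdot X\le0$ and $V\le0$. Thus $\mathbb Q(E)\ge c_1\varepsilon$ for a constant $c_1>0$.

*Removing the tilt.* Split $S^c$ into $A_1,A_2$ as in (6). Let $\mathcal L_j$ be the likelihood ratio of $\mathbb Q$ to $\mathbb P$ for the coordinates in $A_j$. Then $d\mathbb Q/d\mathbb P\le p^{-|S|}\mathcal L_1\mathcal L_2$, and
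$$
\mathbb E_{\mathbb Q}\mathcal L_j=\prod_{i\in A_j}\Big(1+\frac p{1-p}(w_i-1)^2\Big)\le e^{R^2}.
$$
By (6) and Markov's inequality, $\mathbb Q(E,\ \max_j\mathcal L_j>H)\le C\varepsilon/H$. Fix $H$ so that this is at most $c_1\varepsilon/2$. Then $\mathbb P(E)\ge p^{4R^2}H^{-2}c_1\varepsilon/2$. ∎

## Appendix B. Proofs of the Coverage Bounds

The definition of $\tau_n$ gives
$$
\frac1{2\sqrt n}\le\tau_n\le1,\qquad \tau_m\le\sqrt{n/m}\;\tau_n\quad(m\le n). \tag{8}
$$
For the first inequality, use $\mathbb E[Y^2;\,Y^2\ge1/2]\ge1/2$. By enlarging $C$, we may therefore assume that $n$ exceeds any fixed constant. Put
$$
y_i=\frac{\ell(x^\star;\xi_i)-\theta}{\sigma\sqrt n},\qquad W=\sum_iy_i,\qquad
\delta=\|y\|_4^2+\big|\|y\|_2^2-1\big|,\qquad D_s=\min\{|W-s|,1\}.
$$
The Berry–Esseen theorem under second moments [4], followed by Cauchy–Schwarz, gives
$$
\sup_t|\mathbb P(W\le t)-\Phi(t)|\le C\,\mathbb E\big[Y^2\min\{|Y|/\sqrt n,1\}\big]\le C\tau_n. \tag{9}
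$$

### B.1 Technical Lemmas

**Lemma 5.** *Let $s\in\mathbb R$.*

*(a) If $\Delta\ge0$ is a function of $\xi_A$ and $|A|\le3n/4$, then $\mathbb P(D_s\le\Delta)\le C(\mathbb E\min\{\Delta,1\}+\tau_n)$.*

*(b) For $K\ge1$, $\mathbb P(D_s\le K\delta)\le CK\tau_n$. In particular, $\mathbb P(\delta\ge1/K)\le CK\tau_n$.*

*Proof.* For (a), condition on $\xi_A$. If $\Delta\ge1$, bound the conditional probability by $1$. Otherwise apply (9) and (8) to the remaining observations, which number at least $n/4$.

For (b), split the indices into nearly equal halves $A_1,A_2$. Then $\delta\le\delta_1+\delta_2$, where
$$
\delta_j=\|y_{A_j}\|_4^2+\big|\|y_{A_j}\|_2^2-|A_j|/n\big|.
$$
Let $\tilde y_i=y_i1\{|y_i|\le1\}$. Each of $\mathbb P(\tilde y\ne y)$, $\sum_i\mathbb E\tilde y_i^4$ and $\sum_i\mathbb E(y_i^2-\tilde y_i^2)$ is at most $\tau_n^2$. Jensen's inequality now gives $\mathbb E\min\{\delta_j,1\}\le4\tau_n$. Apply (a) to $\Delta=2K\delta_j$ for $j=1,2$. ∎

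The next lemma converts a lower bound for subsamples into an upper bound for the full sample. Let $B$ have i.i.d. Bernoulli$(p)$ entries, independent of the data. We write $\mathbb P_B$ for probability with the data held fixed.

**Lemma 6.** *Fix $p\in(0,1/4]$, $a\in(0,1]$ and $c_0,K_0>0$. Let $E\subset\Xi^n$ and $F_m\subset\Xi^m$ be events, with $F_0=\emptyset$. Let $s\in\mathbb R$ and $\varepsilon=aD_s$. Suppose that for every sample in $E$ with $\varepsilon\ge K_0\delta$ there is an interval $J$ with $|J|\le\varepsilon$ and*
$$
\mathbb P_B\big(\xi_B\in F_{|B|},\ y\cdot B\in J\big)\ge c_0\varepsilon .
$$
*Then $\mathbb P(E)\le C\big(\max_{pn/2\le m\le n}\mathbb P(F_m)+\tau_n\big)$.*

*Proof.* Write $B=I\circ B'$, where $I$ and $B'$ have independent Bernoulli$(1/2)$ and Bernoulli$(2p)$ entries. Let
$$
q=\mathbb P(\xi_B\in F_{|B|}\mid I,\xi_1,\dots,\xi_n).
$$
This is a function of $I$ and $\xi_I$ only.

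Fix a sample in $E$ with $\varepsilon\ge K\delta$, where $K=\max\{K_0,4,8/\sqrt{c_0}\}$. Put
$$
g(I)=\mathbb P_B(\xi_B\in F_{|B|},\ y\cdot B\in J\mid I)\le q .
$$
The variable $\|y_I\|_2^2$ has mean at least $3/8$ and variance at most $\delta^2/4$. So it is below $1/4$ with probability at most $16\delta^2\le c_0\varepsilon/4$. When $\|y_I\|_2^2\ge1/4$, inequality (5) gives $g(I)\le C_1\varepsilon$. Therefore
$$
c_0\varepsilon\le\mathbb E_I\,g(I)\le\frac{c_0\varepsilon}4+\frac{c_0\varepsilon}2+C_1\varepsilon\,\mathbb P_I\big(g(I)>c_0\varepsilon/2\big),
$$
and so $\mathbb P_I(q>c_0\varepsilon/2)\ge c_0/(4C_1)$. Integrating over the sample yields
$$
\mathbb P(E)\le\mathbb P(D_s\le K\delta/a)+C\,\mathbb P\big(D_s\le2q/(ac_0)\big).
$$
The first term is $O(\tau_n)$ by Lemma 5(b). For the second, condition on $I$ and use Lemma 5(a). Since $\mathbb P(|I|>3n/4)\le4/n$, this term is $O(\mathbb Eq+\tau_n)$. Finally,
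$$
\mathbb Eq=\sum_m\mathbb P(|B|=m)\,\mathbb P(F_m),\qquad \mathbb P(|B|<pn/2)\le\frac4{pn}\le C\tau_n. \qquad∎
$$

### B.2 Reduction to Three Events

For $w\in\mathbb R_+^n$, define
$$
\Psi(w)=\inf_{x\in\mathcal X}\sum_iw_i(\ell(x;\xi_i)-\theta)\in[-\infty,\infty).
$$
This function is concave and positively homogeneous. For $w\ne0$ it has the sign of $T(P)-\theta$, where $P$ has weights proportional to $w$.

Let $U=\max_{\mathcal W_n}y\cdot w$ and $L=\min_{\mathcal W_n}y\cdot w$. Taking $x=x^\star$ in (2) gives
$$
u_n\le\theta+\sigma U/\sqrt n,\qquad l_n\le\theta+\sigma L/\sqrt n .
$$
Let $\mathcal G=\{\delta\le\delta_0,\ W^2\le\sqrt n\}$ for a small constant $\delta_0$. By Lemma 5(b) and Markov's inequality, $\mathbb P(\mathcal G^c)\le C\tau_n$. On $\mathcal G$ we have $W^2/n\le n^{-1/2}\le\kappa(y)\le2\delta$. Lemma 1(b), applied to $\pm y$, then gives
$$
|U-(W+z)|+|L-(W-z)|\le C\delta\quad\text{on }\mathcal G. \tag{10}
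$$
By Lemma 5(b), $U$ and $L$ are nonzero and have the signs of $W+z$ and $W-z$, except with probability $O(\tau_n)$. With (9), this shows
$$
\mathbb P(U\ge0)=\Phi(z)+O(\tau_n),\quad \mathbb P(L\le0)=\Phi(z)+O(\tau_n),\quad \mathbb P(L<0\le U)=1-\alpha+O(\tau_n). \tag{11}
$$

Define
$$
E_n^u=\Big\{U\ge0,\ \sup_{\mathcal P_n}T\le\theta\Big\},\qquad
E_n^l=\{L>0,\ l_n\le\theta\},\qquad
E_n^0=\{W>0,\ T(\widehat P_n)\le\theta\}.
$$
Since $\sup_{\mathcal P_n}T\le u_n$, we have $\mathbb P(U\ge0)-\mathbb P(E_n^u)\le\mathbb P(\theta\le u_n)\le\mathbb P(U\ge0)$. Also,
$$
\mathbb P(l_n\le\theta)=\mathbb P(L\le0)+\mathbb P(E_n^l),\qquad
\mathbb P(T(\widehat P_n)\le\theta)=\mathbb P(W\le0)+\mathbb P(E_n^0).
$$
Consequently,
$$
e_n^u\le\mathbb P(E_n^u)+C\tau_n,\qquad |e_n^l-\mathbb P(E_n^l)|\le C\tau_n,\qquad|\mu_n-\mathbb P(E_n^0)|\le C\tau_n. \tag{12}
$$

### B.3 Proof of Inequality (3)

Take $R$ from Lemma 1, set $p=1/(4+R)$, and let $a=\varepsilon_0\le1/3$ be given by Lemma 2. We apply Lemma 6 with $F_m=E_m^0$, and with $(E,s)$ equal to either $(E_n^u\cap\mathcal G,-z)$ or $(E_n^l\cap\mathcal G,z)$.

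Fix a sample in $E$ with $\varepsilon=aD_s\ge K_0\delta$, where $K_0$ is large. Let
$$
\mathcal C=\operatorname{conv}\{b/p:\ b\in\{0,1\}^n,\ \Psi(b)>0\}.
$$
There are finitely many generators, so concavity gives $\inf_{\mathcal C}\Psi>0$.

On $E_n^u$, the maximizer $w$ defining $U$ has $\Psi(w)\le0$, so $w\notin\mathcal C$, and $y\cdot w=U\ge0$. On $E_n^l$, we have $\inf_{\mathcal W_n}\Psi\le0$, so some $w\in\mathcal W_n$ lies outside $\mathcal C$, and $y\cdot w\ge L>0$. In either case (10) gives
$$
y\cdot w\ge|W-s|-C\delta\ge2\varepsilon .
$$
Lemma 2 applies to $w$, because $w_i\le1+R\le1/p$. With $\mathbb P_B$-probability at least $c\varepsilon$, we have $B/p\notin\mathcal C$ and $|y\cdot B/p-y\cdot w|\le\varepsilon$. On this event $\Psi(B)\le0<y\cdot B$, which says that $\xi_B\in E^0_{|B|}$. Moreover, $y\cdot B$ lies in a fixed interval of length $2p\varepsilon\le\varepsilon$. Lemma 6 yields
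$$
\mathbb P(E_n^u)+\mathbb P(E_n^l)\le C\Big(\max_{pn/2\le m\le n}\mathbb P(E_m^0)+\tau_n\Big),
$$
and (3) follows from (12) and (8).

For the last assertion of Theorem 2, suppose $T$ is finite on $\mathcal P_n$. On each segment of $\mathcal P_n$ it is concave and upper semicontinuous, hence continuous. Its image is therefore an interval. That interval lies in $[l_n,u_n]$, and it contains $\theta$ on $\{L<0\le U\}\setminus E_n^u$. Now use (11). ∎

### B.4 Proof of Inequality (4)

We apply Lemma 6 with $p=1/4$, $E=E_n^0$, $s=0$ and $F_m=E_m^l$. Let $a=\varepsilon_0\le1/3$ be given by Lemma 2 for $p=1/4$ and $R=4z$. Fix a sample in $E_n^0$ with $\varepsilon=aD_0\ge K_0\delta$. Then $W\ge3\varepsilon$ and $\Psi(\mathbf 1)\le0$. Set
$$
t=2z-C_3\delta,\qquad\omega=\mathbf 1-ty,\qquad y'=\omega\circ y,\qquad w_i=1/\omega_i .
$$
We choose $C_3$ below and $K_0$ after it. For large $K_0$ we have $t\in[0,2z]$ and $\|\omega-\mathbf 1\|_\infty\le1/4$, and also
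$$
1/2\le\|y'\|_2\le2,\qquad\|y'\|_4^2\le2\delta,\qquad w\in[0,4]^n,\qquad\|w-\mathbf 1\|_2\le4z .
$$

The convex set $\{w'\in\mathbb R_+^n:\Psi(\omega\circ w')>0\}$ does not contain $w$, and $y'\cdot w=W$. By Lemma 2, with $\mathbb P_B$-probability at least $c_1\varepsilon$,
$$
\Psi(\omega\circ B)\le0\qquad\text{and}\qquad|4\,y'\cdot B-W|\le\varepsilon . \tag{13}
$$

Split the indices into $A_1,A_2$ as in (6), using the vector $y'$. The sums $S_j=\sum_{i\in A_j}y_i^2(B_i-1/4)$ satisfy $\mathbb E_B|S_j|\le\delta$. By (6), the probability that (13) holds and $\max_j|S_j|>H\delta$ is at most $C\varepsilon/H$. Fix $H$ large. Then, with probability at least $c_1\varepsilon/2$, we have both (13) and
$$
\big|\|y_B\|_2^2-1/4\big|\le C_2\delta, \tag{14}
$$
where $C_2=2H+1$. Neither $c_1$ nor $C_2$ depends on $C_3$.

We claim that (13) and (14) imply $\xi_B\in E^l_{|B|}$. For large $K_0$, inequality (14) gives $|\|y_B\|_2-1/2|\le2C_2\delta$ and $\kappa(y_B)\le8\delta\le\kappa_0$. With $C_3=16C_0+8zC_2$,
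$$
t\|y_B\|_2\le z-C_3\delta/2+4zC_2\delta\le z-C_0\kappa(y_B).
$$
By Lemma 1(a), $\omega_B$ is a positive multiple of a point of $\mathcal W_{|B|}$. Since $\Psi(\omega\circ B)\le0$, the lower bound (2) computed from $\xi_B$ is at most $\theta$.

Next,
$$
y\cdot B=y'\cdot B+t\|y_B\|_2^2=y'\cdot B+z/2+O(\delta). \tag{15}
$$
Lemma 1(b), applied to $-y_B$, together with (13) gives
$$
\min_{w'\in\mathcal W_{|B|}}y_B\cdot w'\ \ge\ y\cdot B-\frac z2-C\delta\ \ge\ \frac{W-\varepsilon}4-C\delta\ >\ 0
$$
for large $K_0$. The left side is a positive multiple of the statistic $L$ computed from $\xi_B$. This proves the claim.

By (13) and (15), $y\cdot B$ lies in a fixed interval of length $\varepsilon/2+C\delta\le\varepsilon$. Lemma 6 therefore gives
$$
\mathbb P(E_n^0)\le C\Big(\max_{n/8\le m\le n}\mathbb P(E_m^l)+\tau_n\Big),
$$
and (4) follows from (12) and (8). ∎

### B.5 Proof of Corollary 1

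For an index set $A$, let
$$
\Delta_A=\frac1{\sigma\sqrt n}\sup_{x\in\mathcal X}\sum_{i\in A}\big(\ell(x^\star;\xi_i)-\ell(x;\xi_i)\big)\ge0 .
$$
Then $\mathbb E\Delta_A=|A|\,\mathrm{bias}_{|A|}/(\sigma\sqrt n)$. Let $A_1,A_2$ be nearly equal halves of the indices. On $E_n^0$ we have $0<W\le\Delta_{A_1\cup A_2}\le\Delta_{A_1}+\Delta_{A_2}$.

The sequence $\mathrm{bias}_m$ is nonincreasing [14], as one sees by averaging leave-one-out empirical distributions and using concavity of $T$. Lemma 5(a), applied to $2\Delta_{A_1}$ and $2\Delta_{A_2}$, and (12) now give
$$
\mu_n\le C\big(\sqrt n\,\mathrm{bias}_{\lfloor n/2\rfloor}/\sigma+\tau_n\big).
$$
Substitute this into (3), and use monotonicity and (8). ∎

## Appendix C. Proofs for Several Minimizers

### C.1 Proof of Lemma 3

Realize $G_i$ as $x\mapsto a_i\cdot x$ on a Euclidean space with standard Gaussian measure $\gamma$, where the $a_i$ are unit vectors. Put $m(x)=\max_{i\ge1}a_i\cdot x$. Using the symmetry $x\mapsto-x$, the right side of the inequality minus the left side equals $\gamma(D_2)-\gamma(D_1)$, where
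$$
D_1=\Big\{|a_0\cdot x|\le z,\ \min_{i\ge1}a_i\cdot x>z\Big\},\qquad D_2=\{a_0\cdot x>z,\ |m(x)|\le z\}.
$$
For $k=1$ these sets have equal measure by exchangeability. In general we construct a measure-preserving injection from $D_1$ into $D_2$.

If $D_1$ is nonempty, then $r_{0i}>-1$ for all $i\ge1$. For $x\in D_1$, define
$$
\lambda_i(x)=\frac{(a_0+a_i)\cdot x}{1+r_{0i}}>0 .
$$
Let $i\ge1$ be the first index minimizing $\lambda_i(x)$, let $\lambda$ be the minimum, and set
$$
\Theta x=\lambda(a_0+a_i)-x .
$$
On each piece of $D_1$ where $i$ is constant, $\Theta$ is the reflection through the line spanned by $a_0+a_i$, so it preserves $\gamma$. We have $a_0\cdot\Theta x=a_i\cdot x>z$. For $j\ge1$, the bound $\lambda\le\lambda_j(x)$ gives
$$
a_j\cdot\Theta x=\lambda(1+r_{0j})-a_j\cdot x-\lambda(1-r_{ij})\le a_0\cdot x-\lambda(1-r_{ij}), \tag{16}
$$
with equality for $j=i$. Hence $m(\Theta x)=a_0\cdot x\in[-z,z]$, and $\Theta x\in D_2$.

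By (16), $i$ is the unique index attaining $m(\Theta x)$. So $\Theta x$ determines $i$, and then $x$. Thus $\Theta$ is injective and $\gamma(D_1)\le\gamma(D_2)$.

For strictness, let $k=2$. Since $\lambda\ge(a_0\cdot\Theta x+m(\Theta x))/2$, inequality (16) shows that $\Theta(D_1)$ lies in the closed set
$$
N=\big\{x:\ 2|(a_1-a_2)\cdot x|\ge(1-r_{12})(a_0\cdot x+m(x))\big\}.
$$
Let $\Pi$ be the projection onto $(a_1-a_2)^\perp$. Because $r_{01},r_{02}\in[r_{12},1)$,
$$
|a_0\cdot(a_1-a_2)|<1-r_{12}=a_1\cdot(a_1-a_2),
$$
and so $\|\Pi a_0\|_2>\|\Pi a_1\|_2$. A suitable positive multiple $x$ of $\Pi a_0$ therefore satisfies $a_0\cdot x>z>|a_1\cdot x|$ and $a_1\cdot x=a_2\cdot x$. This point is interior to $D_2$ and lies outside $N$. Hence $\gamma(D_2\setminus\Theta(D_1))>0$. ∎

### C.2 Proof of Theorem 3

Let $G$ be the continuous centered Gaussian process on $\mathcal X$ with the covariance of $\ell(\cdot;\xi)$. For the bounds (2), Duchi et al. [7, Theorem 4] prove
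$$
\mathbb P(\theta\le u_n)\to\mathbb P\Big(\min_{x\in S^\star}\{G(x)+z\sigma(x)\}\ge0\Big),\qquad
\mathbb P(l_n\le\theta)\to\mathbb P\Big(\min_{x\in S^\star}\{G(x)-z\sigma(x)\}\le0\Big).
$$
With $Z=\min_{S^\star}G(x)/\sigma(x)$, these limits are $\mathbb P(Z\ge-z)$ and $\mathbb P(Z\le z)$. The two-sided coverage thus tends to $\mathbb P(|Z|\le z)$.

Distinct elements of $\mathcal A$ correspond to standard normal variables with correlation less than one. By symmetry, Lemma 3 applies equally to minima. It gives $\mathbb P(|Z|\le z)=1-\alpha$ when $|\mathcal A|\le2$.

Suppose $|\mathcal A|\ge3$. Enumerate a countable dense subset of $\mathcal A$ without repetition, and let $Z_j$ be the minimum over its first $j$ elements. Label the first three elements so that $r_{12}$ is their smallest correlation. Lemma 3 then gives
$$
\mathbb P(|Z_j|\le z)\le\mathbb P(|Z_3|\le z)<1-\alpha\qquad(j\ge3).
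$$
This settles the case of finite $\mathcal A$. Otherwise $Z_j\to Z$ almost surely. An almost surely finite supremum of a separable centered Gaussian process with unit variances has no atoms [6, Theorem 2.1], so the bound passes to the limit.

Finally, $\mathbb P(Z\le z)=\Phi(z)$ if $|\mathcal A|=1$. If $\mathcal A$ has two distinct elements, the corresponding variables satisfy $\mathbb P(G_2\le z<G_1)>0$, so $\mathbb P(Z\le z)>\Phi(z)$. Condition (c) of Theorem 1 therefore holds exactly when $|\mathcal A|=1$. ∎

## Appendix D. Proofs for the Examples and General Functionals

### D.1 Proof of Proposition 1

*Upper bound.* Consider the functions $\ell(x;\cdot)-\ell(x^\star;\cdot)$ with $x\in\mathcal X$ and $\|x-x^\star\|\le r$. Let $\Omega(r)$ be the supremum of $|\mathbb E_{\widehat P_m}h-\mathbb E_{P_0}h|$ over these functions $h$.

The class has envelope $rM$. For every $Q$ and $\epsilon\le1$, its $L^2(Q)$ covering number at radius $\epsilon r\|M\|_{L^2(Q)}$ is at most $(3/\epsilon)^d$. Its uniform entropy integral is thus $O(\sqrt d)$. By [21, Theorem 2.14.1], the $L^4$ norm of $\sqrt m\,\Omega(r)$ is at most a constant times this integral times the $L^4$ norm of the envelope. That is,
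$$
(\mathbb E\,\Omega(r)^4)^{1/4}\le CAr,\qquad A=\bar M\sqrt{d/m}.
$$
Let $r_j=2^j(A/\lambda)^{1/(k-1)}$. Using the growth condition on each shell $r_j<\|x-x^\star\|\le r_{j+1}$, and $(v-t)_+\le v^4/t^3$ for $v\ge0$ and $t>0$, we obtain
$$
\mathrm{bias}_m\le\mathbb E\,\Omega(r_0)+\sum_{j\ge0}\mathbb E\big(\Omega(r_{j+1})-\lambda r_j^k\big)_+
\le CAr_0\Big(1+\sum_{j\ge0}2^{j(4-3k)}\Big)\le CAr_0 .
$$
Now apply Corollary 1.

*Lower bound.* Let $\xi=(\zeta,\eta)$, where $\zeta\sim N(0,1)$ and $\eta$ is independent and uniform on the $2d$ signed coordinate vectors. On $\mathcal X=[-1,1]^d$, take
$$
\ell(x;\xi)=\zeta+\|x\|_\infty^k/k-\eta\cdot x .
$$
The hypotheses hold for the norm $\|\cdot\|_\infty$, with $x^\star=0$ and $\theta=0$. Write $\bar\zeta,\bar\eta$ for the sample means. Since $\|\bar\eta\|_1\le1$,
$$
T(\widehat P_n)=\bar\zeta-(1-1/k)\|\bar\eta\|_1^{k/(k-1)},\qquad
\mu_n=\mathbb E\,\Phi\Big((1-1/k)\sqrt n\,\|\bar\eta\|_1^{k/(k-1)}\Big)-\frac12 .
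$$
For $n\ge d$, each coordinate of $n\bar\eta$ has second moment $n/d$ and fourth moment at most $4(n/d)^2$. Hölder's inequality gives $\mathbb E\|\bar\eta\|_1\ge\frac12\sqrt{d/n}$. Also $\mathbb E\|\bar\eta\|_1^2\le d/n$. By Paley–Zygmund, $\|\bar\eta\|_1\ge\frac14\sqrt{d/n}$ with probability at least $1/16$. Therefore
$$
\mu_n\ge c\min\{1,(d^k/n)^{1/(2k-2)}\}.
$$
Apply (4) with $\tau_n\le\sqrt{3/n}$. ∎

### D.2 Proof of Theorem 4 and Corollary 2

Let $\mathcal C$ be the set of nonzero $w\in\mathbb R_+^n$ whose normalized weighted empirical distribution lies in $\mathcal K$. This set is convex. If $\mathcal P_n\not\subset\mathcal K$, there is $w\in\mathcal W_n\setminus\mathcal C$.

Apply Lemma 2 with $R$ from Lemma 1, $p=1/(4+R)$, $y=n^{-1/2}\mathbf 1$ and $\varepsilon=\varepsilon_0$. This is allowed for $n\ge(K/\varepsilon_0)^2$. With $\mathbb P_B$-probability at least $c\varepsilon_0$, we have $|B|\ge pn/2$, and the empirical distribution $\widehat P_B$ of $\xi_B$ lies outside $\mathcal K$. Hence
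$$
1\{\mathcal P_n\not\subset\mathcal K\}\le C\sum_{b:\,|b|\ge pn/2}\mathbb P(B=b)\,1\{\widehat P_b\notin\mathcal K\}.
$$
Taking outer expectations proves Theorem 4.

Under the hypothesis of Corollary 2, the theorem gives
$$
\limsup_n\mathbb P^*\Big(\sqrt n\sup_{\mathcal P_n}|\mathrm{Rem}|>2\epsilon\Big)\le C\epsilon
$$
for every $\epsilon\in(0,1)$. So $\sqrt n\sup_{\mathcal P_n}|\mathrm{Rem}|\to0$ in outer probability.

Inequality (10) uses only that $Y$ has mean zero and variance one. Apply it with $Y=\phi/\sigma_\phi$, where $\sigma_\phi^2=\operatorname{Var}\phi$. Then $\sqrt n(\sup_{\mathcal P_n}\mathsf T-\mathsf T(P_0))/\sigma_\phi$ converges in law to $N(z,1)$, and the corresponding expression for the infimum converges to $N(-z,1)$. The coverage claims follow. ∎
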